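\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\indep}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\ls}{\mathsf{s}}
\newcommand{\ld}{\mathsf{d}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\lo}{{\circ}}
\newcommand{\lw}{{\ast}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\av}{av}

\title{A Complete Calculus of Ignorability\\ for Time-Ordered Discrete Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ignorability assumptions, which declare certain potential outcomes independent
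given earlier variables, underlie most analyses of observational studies.
Complete methods for working out their consequences typically require that they
come from a causal graph. We give a calculus that does not require any graph to
exist. We consider variables with a known time order, finite state spaces of
unspecified size and strictly positive laws under every intervention. The input
is an arbitrary finite list of ignorability assumptions, with no exclusion
restrictions. We prove that two rules, substituting equal conditional
distributions and summing out a variable, derive every ignorability statement
implied by the list. The same two rules identify every interventional
distribution that is identifiable from the list and a given collection of
observational or experimental studies, each of which may record only some of the
variables. Both problems are therefore decidable, in time exponential in the
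number of variables. For judgments that two sets of variables are unconfounded,
we obtain five complete axioms. Such judgments guarantee an adjustment set if
and only if they imply a set-valued form of the district criterion of Guo and
Zhao.
\end{abstract}

\noindent\emph{MSC subject classifications.} Primary 62D20; secondary 62A09.

\noindent\emph{Key words.} Causal inference, potential outcomes, ignorability,
identification, completeness, confounder selection, graphoid.

\section{Introduction}

Suppose we wish to learn the effect of a treatment $X$ on an outcome $Y$ without
randomizing $X$. The usual starting point is the assumption $X\indep Y(x)\mid S$
for some pre-treatment covariates $S$, where $Y(x)$ is the potential outcome
\citep{rr83}. Studies with several treatments use several assumptions of this
kind \citep{robins86}, and studies that combine data sources use more still.
Given such a list of assumptions, one would like to know which further
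assumptions it entails and which causal effects it identifies.

For a causal graph, the corresponding questions have well-known answers. In
particular, the do-calculus \citep{pearl95} identifies every interventional
distribution that is determined by the graph and the observational law
\citep{sp06,hv06}. Drawing a graph is demanding, however. \citet{gz23} showed
that, for confounder selection, it can be replaced by local judgments about
which variables are confounded. Their procedure never asks for the graph, but
its guarantees suppose that there is one. They also observed that their
no-confounding relations obey only some of the graphoid axioms. This raises the
question of what the logic of confounding is when the judgments are all that is
assumed.

There is reason to expect a negative answer. Ignorability is a form of
conditional independence, and conditional independence has no finite
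axiomatization \citep{studeny92} and an undecidable implication problem
\citep{li23,ky22}. We show that ignorability is much better behaved. The reason
is that it never rules out a causal effect, and the effects left free are
numerous enough to produce a counterexample to every inference but the
elementary ones.

\subsection{Overview of the calculus}

We order the variables in time and describe a conditional distribution of one
variable by a word, with one letter for each earlier variable. The letter $\ls$
means that the variable is seen, $\ld$ that it is set by intervention, and $\lo$
that it is left alone and ignored. A fourth letter, $\lb$, means that it is both
recorded and then set. With the order $S,X,Y$, the words $\ls\ls$, $\ls\ld$ and
$\lo\ld$ stand for
\[
\Pr\{Y=y\mid S=s,X=x\},\qquad \Pr\{Y(x)=y\mid S=s\},\qquad \Pr\{Y(x)=y\}.
\]
An ignorability assumption amounts to a set of equations between words. The
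calculus has two rules. The first substitutes equals for equals. The second
changes a letter $\ls$ into $\lo$ by the law of total probability. For example,
the adjustment formula is the passage from $\ls\ls$ to $\ls\ld$ by the first
rule and then to $\lo\ld$ by the second.

Our main result is that no other rule is needed, for positive models on finite
state spaces of unspecified size. For any list of assumptions, a single model
satisfies the list and violates every equation that the rules do not derive
(Theorem~\ref{thm:complete}). For any effect that the rules do not identify, two
models satisfy the list, agree on the data and disagree on the effect
(Theorem~\ref{thm:id}). There may be any number of treatments, outcomes, studies
and populations.

The rules themselves are familiar from the derivation of the g-formula
\citep{robins86}; our contribution is their completeness. The completeness
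theorems cited above and the potential outcome calculus of \citet{msr19} read
their premises from a graph. So does the search procedure of \citet{thk21},
which is the closest relative of our algorithm. With a graph and arbitrary
marginal data sources, the do-calculus is in fact incomplete \citep{knk26}. Our
results do not subsume the graphical ones, because a missing directed edge is
not an ignorability assumption. Conversely, a list of ignorability assumptions
need not correspond to any graph (Section~\ref{sec:example}). General logics of
counterfactuals have also been axiomatized \citep{halpern00,ii23}. Their
formulas refer to particular values of the variables, whereas our inferences
must hold for all finite state spaces at once. That is the setting in which
conditional independence is undecidable.

\subsection{Further results and outline}

The calculus also settles the question about confounding judgments raised above.
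When a judgment is read as an independence of potential outcomes, five axioms
are complete (Theorem~\ref{thm:district}). Three of them are the axioms of
\citet{gpp91} for marginal independence, and two involve the time order. It
follows that the district criterion of \citet{gz23}, stated for sets of
variables, is the only way in which such judgments can justify an adjustment
set.

Section~\ref{sec:prelim} introduces the models and assumptions, and
Section~\ref{sec:contexts} introduces the calculus. We prove completeness in
Section~\ref{sec:complete} and treat identification in Section~\ref{sec:id}. An
example is worked out in Section~\ref{sec:example}, and limitations are
discussed in Section~\ref{sec:discuss}. Three proofs are deferred to the
appendix.

\section{Preliminaries of potential outcomes}\label{sec:prelim}

\subsection{Causal models}

Let $V_1,\dots,V_n$ be listed in time order, and write $[n]=\{1,\dots,n\}$ and
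$v_{<i}=(v_1,\dots,v_{i-1})$. We allow a finite set of \emph{populations}; in
most applications there is only one. A \emph{model} consists of a finite state
space for each variable and, for each population, a joint law of the potential
outcomes $V_i(v_{<i})$, over all $i$ and $v_{<i}$. No independence is assumed.

For $C\subseteq[n]$, the potential outcomes under the intervention $v_C$ are
defined recursively by $V_i(v_C)=V_i(z_{<i})$, where $z_k=v_k$ for $k\in C$ and
$z_k=V_k(v_C)$ otherwise. We call $z_k$ the \emph{assigned} value and $V_k(v_C)$
the \emph{natural} value of the $k$th variable. For $k\in C$, the natural value
is the one that the intervention overwrites \citep{rr13}. A model is
\emph{positive} if the vector $V(v_C)$ has full support for every population,
$C$ and $v_C$.

Any strictly positive kernels $q_j(u_j\mid u_{<j},v_{<j})$, one sequence for
each population, define a positive model. Given all potential outcomes of the
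earlier variables, draw $V_j(v_{<j})$ from $q_j$ with $u_k=V_k(v_{<k})$,
independently for different $v_{<j}$. Then
\begin{equation}\label{eq:kernels}
\Pr\{V(v_C)=u\}=\prod_{j=1}^n q_j(u_j\mid u_{<j},z_{<j}),
\qquad z=(v_C,u_{[n]\setminus C}).
\end{equation}

\subsection{Ignorability statements}

\begin{definition}[Ignorability statement]\label{def:ign}
Let $A,B,D\subseteq[n]$ be disjoint and let $C\subseteq[n]\setminus D$. The
assertion that, in a given population,
\begin{equation}\label{eq:ign}
V_A(v_C)\indep V_B(v_C)\mid V_D(v_C)\quad\text{for all }v_C
\end{equation}
is an \emph{ignorability statement} if
\begin{enumerate}[(i)]
\item every element of $D$ precedes every element of $A\cup B$, and
\item $C$ contains each element of $A$ that precedes an element of $B$, and each
element of $B$ that precedes an element of $A$.
\end{enumerate}
\end{definition}

Condition (ii) ensures that \eqref{eq:ign} does not deny an effect of one side
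on the other. The assumption $X\indep Y(x)\mid S$ has this form. So does
sequential ignorability,
\[
X_t\indep Y(x_t,\dots,x_T)\mid L_1,X_1,\dots,X_{t-1},L_t,
\]
with or without the later covariates included alongside $Y$. The symmetric
no-confounding judgments of Section~\ref{sec:district} are a third example.

We name the two sides so that the last element of $A\cup B$ lies in $B$. Then
$A\subseteq C$, and every element of $B\setminus C$ comes after all of $A$.

\section{Contexts, equations and marginalization}\label{sec:contexts}

A \emph{word} is a sequence $\kappa=\kappa_0\kappa_1\cdots\kappa_m$ with
$m\le n$, where $\kappa_0$ is a population and the other letters belong to
$\{\lo,\ld,\ls,\lb\}$. We omit $\kappa_0$ when there is one population. The
\emph{support} of $\kappa$ is $W=\{i\ge1:\kappa_i\ne\lo\}$. Position $i$ is
\emph{recorded} if $\kappa_i\in\{\ls,\lb\}$. We write $\kappa_{<l}$ for the
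prefix $\kappa_0\cdots\kappa_{l-1}$. Given two configurations $u,v$ of the
variables, let $y_i=v_i$ if $\kappa_i=\ls$ and $y_i=u_i$ if $\kappa_i=\lb$, and
define the event
\[
E_\kappa=\{V_i(v_W)=y_i\text{ for all recorded }i\}.
\]

\begin{definition}[Context and equation]
A \emph{context} for $V_j$ is a word $\kappa=\kappa_0\cdots\kappa_{j-1}$. It
denotes the conditional distribution
\[
p(y\mid\kappa)=\Pr\{V_j(v_W)=y\mid E_\kappa\}
\]
in population $\kappa_0$, which is a function of $u$ and $v$. An \emph{equation}
$\kappa\doteq\kappa'$ is a pair of contexts for the same variable with the same
support. It holds if $p(\cdot\mid\kappa)=p(\cdot\mid\kappa')$ for all $u,v$. An
equation without the letter $\lb$ is called an \emph{exchange statement}.
\end{definition}

Within a population, an exchange statement says that seeing certain variables is
equivalent to setting them, as in the second rule of the do-calculus. Across
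populations, it says that a conditional distribution can be transported. An
\emph{assumption list} is a finite list of ignorability and exchange statements.

Call a word $\lambda_0\cdots\lambda_n$ \emph{admissible} for the statement
\eqref{eq:ign} if it refers to the same population and has
\[
\ls\text{ on }D\cup(B\setminus C),\qquad
\ld\text{ on }C\setminus(A\cup B),\qquad
\ld,\ls\text{ or }\lb\text{ at each point of }(A\cup B)\cap C,
\]
and $\lo$ elsewhere. The \emph{equations of} \eqref{eq:ign} are
$\lambda_{<j}\doteq\lambda'_{<j}$, where $j\in A\cup B$ and $\lambda,\lambda'$
are admissible words that agree on the side, $A$ or $B$, containing $j$.

We need two identities, valid in every positive model. The chain rule gives
\begin{equation}\label{eq:chain}
\Pr(E_\kappa)=\prod_{l\text{ recorded}}p(y_l\mid\kappa_{<l}).
\end{equation}
If $\kappa_i=\ls$, let $\kappa^i$ be the word with that letter replaced by
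$\lo$. On the event $V_i(v_W)=v_i$, intervening on $V_i$ makes no difference.
Summing over $v_i$ and cancelling the factors before position $i$ therefore
gives
\begin{equation}\label{eq:total}
p(y\mid\kappa^i)=
\frac{\sum_{v_i}p(y\mid\kappa)\prod_{l\ge i}p(y_l\mid\kappa_{<l})}
     {\sum_{v_i}\prod_{l\ge i}p(y_l\mid\kappa_{<l})},
\end{equation}
where the products run over recorded positions.

\begin{lemma}\label{lem:translate}
In a positive model, an ignorability statement holds if and only if its
equations hold.
\end{lemma}

\begin{proof}
Let $\lambda$ be admissible with support $W$, and let $j\in A\cup B$. The event
$E_{\lambda_{<j}}$ is the intersection of $\{V_D(v_C)=v_D\}$, an event about
$V_A(v_C)$ and an event about $V_B(v_C)$. On it, $V_j(v_W)=V_j(v_C)$. Under
\eqref{eq:ign}, the event about the side not containing $j$ can be dropped from
the conditioning, which gives the equations.

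Conversely, take $\lambda$ with $\lb$ throughout $(A\cup B)\cap C$. Then
\eqref{eq:chain} is the joint law of $V_{A\cup B\cup D}(v_C)$. The factors at
$D$ involve none of $u_A$, $u_{B\cap C}$ and $v_{B\setminus C}$. By the
equations, the factors at $B$ do not involve $u_A$, and the factors at $A$ do
not involve $u_{B\cap C}$. The latter do not involve $v_{B\setminus C}$ either,
since those positions come later. This factorization is \eqref{eq:ign}.
\end{proof}

\begin{definition}[Closed relation]
An equivalence relation $\sim$ on contexts is \emph{closed} if it relates only
contexts for the same variable with the same support, and obeys the following
marginalization rule.
\begin{itemize}
\item[(M)] Suppose $\kappa\sim\kappa'$, $\kappa_i=\ls$, and $\kappa_l=\kappa'_l$
for all $l\ge i$. If $\kappa_{<l}\sim\kappa'_{<l}$ for every recorded $l\ge i$,
then $\kappa^i\sim(\kappa')^i$.
\end{itemize}
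For an assumption list $\cL$, let $\sim_\cL$ be the smallest closed relation
containing the equations of all its statements.
\end{definition}

There are fewer than $4^n$ contexts per population, so $\sim_\cL$ can be
computed in time polynomial in $4^n$ and the size of the input.

\section{Completeness of the calculus}\label{sec:complete}

We say that $\cL$ \emph{implies} a statement or equation if the latter holds in
every positive model that satisfies $\cL$, whatever its finite state spaces.

\begin{theorem}[Soundness and completeness]\label{thm:complete}
An assumption list $\cL$ implies the equation $\kappa\doteq\kappa'$ if and only
if $\kappa\sim_\cL\kappa'$. It implies an ignorability statement if and only if
all the equations of that statement belong to $\sim_\cL$. Moreover, a single
positive model satisfies $\cL$ and violates every equation and ignorability
statement that $\cL$ does not imply.
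\end{theorem}

By \eqref{eq:total}, the equations that hold in a positive model form a closed
relation. Together with Lemma~\ref{lem:translate}, this proves the ``if'' parts.
The rest follows by applying the next theorem to $\sim_\cL$.

\begin{theorem}[Realization]\label{thm:realize}
For every closed relation $\sim$, there is a positive model in which
\begin{enumerate}[(i)]
\item every exchange or ignorability statement whose equations belong to $\sim$
holds, and
\item every equation that does not belong to $\sim$ fails.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:realize}}

We choose the kernels $q_1,q_2,\dots$ in turn. Once the earlier kernels are
fixed, the equations for $V_j$ are linear in $q_j$. The difficulty is that
equations with different supports interact, because $p(\cdot\mid\kappa^i)$ is an
average of $p(\cdot\mid\kappa)$. We make the earlier kernels vary so richly that
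these averages can be prescribed at will, except as rule (M) dictates.

\medskip\noindent\textbf{Step 1: state spaces and weights.}
Let $N$ be $3^n$ times the number of populations, so that there are at most $N$
contexts for a given variable with a given support. Put $M=N+2$, and let $R$ be
the integer in Lemma~\ref{lem:separating} below. Every variable takes values in
$\Omega=\Z_M\times\Z_R^n$. We write $v_i=(a_i,\xi_{i1},\dots,\xi_{in})$, and call
$a_i$ the \emph{core} and the other coordinates the \emph{labels} of $v_i$. Let
$\av_i$ denote the uniform average over $v_i$.

Each $q_l$ will depend on the natural values $u_1,\dots,u_l$ only through their
cores. By \eqref{eq:kernels}, the natural labels of an intervened variable are
then uniform and independent of everything else.

A \emph{pattern} $\alpha$ is a word in which each recorded letter is replaced by
a \emph{shift} in $\{0,\dots,M-2\}$. The shift $0$ stands for $\ls$, and any
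other shift for $\lb$. If the corresponding word is a context, $[\alpha]$ denotes
its class under $\sim$. For a pattern with support $W$, let $E_\alpha$ be the
event that the core of $V_i(v_W)$ equals $a_i+\alpha_i$ at every recorded $i$.
One shift is left out, as in the M\"obius parametrization of \citet{dr08}, for
the following reason:
\begin{equation}\label{eq:basis}
\text{$1$ and the indicators of $a_i,\dots,a_i+M-2$ are a basis of the functions on $\Z_M$.}
\end{equation}

Define the \emph{weight} $P_\alpha(v)=M^k\Pr(E_\alpha)$, where $k$ is the number
of recorded positions. More generally, suppose $\alpha$ is a pattern for $V_j$,
and $\gamma$ is a function of the population and of the natural cores and
assigned values of $V_1,\dots,V_{j-1}$. Put
$P_\alpha[\gamma]=M^k\,\mathrm{E}(\gamma\,1_{E_\alpha})$, computed under the
intervention $v_W$. If $\alpha_i=0$, then
\begin{equation}\label{eq:average}
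P_{\alpha^i}[\gamma]=\av_iP_\alpha[\gamma],
\qquad\text{and in particular}\qquad P_{\alpha^i}=\av_iP_\alpha .
\end{equation}
To see this, split the expectation on the left according to the value $v_i$ of
the $i$th variable. Each term equals $R^{-n}\mathrm{E}(\gamma\,1_{E_\alpha})$,
because the natural labels match those of $v_i$ with probability $R^{-n}$,
independently of everything else.

\medskip\noindent\textbf{Step 2: the induction hypothesis.}
Consider functions of $(\xi,a)\in\Z_R^W\times\Z_M$. Let $L_0$ be the linear span
of the functions that ignore at least one coordinate of $\xi$, so $L_0=\{0\}$ if
$W=\emptyset$. Let $L_1$ be the span of $L_0$ and the functions that ignore $a$.
A family $(f_K)$ is \emph{separating} if the identity
\begin{equation}\label{eq:separating}
\Psi(\xi,a)+\sum_K\sum_{\delta=0}^{M-2}f_K(\xi,a+\delta)\,\Psi_{K,\delta}(\xi,a)=0,
\end{equation}
with each $\Psi_{K,0}$ in $L_1$ and all other coefficients, including $\Psi$, in
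$L_0$, forces every coefficient to be zero. In particular, the members of a
separating family are distinct.

\begin{lemma}\label{lem:separating}
There is an integer $R$ with the following property. For every $W\subseteq[n]$
and every index set of size at most $N$, there is a separating family of real
functions each of which averages to $1$ over any single coordinate of $(\xi,a)$.
\end{lemma}

Suppose that positive kernels $q_1,\dots,q_{j-1}$ have been chosen, and that the
following hold for each $l<j$.
\begin{itemize}
\item[(H1)] For each class $K$ of contexts for $V_l$, with support $W$, there is
a function $f_K(v_W,a)$ that does not involve the labels $\xi_{im}$ with $m>l$
and satisfies
\[
\Pr\{V_l(v_W)=y\mid E_\alpha\}=f_K(v_W,a)/|\Omega|
\]
whenever $[\alpha]=K$ and $y$ has core $a$.
\item[(H2)] For each $W\subseteq[l-1]$, the functions $f_K$ of the classes with
support $W$ are separating as functions of $((\xi_{il})_{i\in W},a)$, for every
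fixed value of the other coordinates.
\end{itemize}
At a position $l$ in the support of a pattern $\alpha$ for $V_j$, define the
index $e_l(\alpha)=\ld$ if $\alpha_l=\ld$, and
$e_l(\alpha)=([\alpha_{<l}],\alpha_l)$ otherwise. By the chain rule,
\begin{equation}\label{eq:factors}
P_\alpha=\prod_{l\in W}\varphi_{e_l(\alpha)},\qquad
\varphi_{\ld}=1,\quad\varphi_{(K,\delta)}=f_K(v,a_l+\delta).
\end{equation}
Let $P_\alpha^{<m}$ be the product of the factors with $l<m$. It is positive,
and it involves neither $v_m$ nor any label $\xi_{im}$. The next lemma is the
main step.

\begin{lemma}[Extension]\label{lem:extend}
Assume (H1) and (H2) for all $l<j$. Let $\mathcal A$ be a set of patterns for
$V_j$ with support $W$. For each $\alpha\in\mathcal A$ and each $i$ with
$\alpha_i=0$, let $r_{\alpha,i}$ be a function of $v_{W\setminus\{i\}}$. Suppose
that
\begin{itemize}
\item[(E1)] $\av_kr_{\alpha,i}=\av_ir_{\alpha,k}$ whenever
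$\alpha_i=\alpha_k=0$, and
\item[(E2)] $r_{\alpha,i}/P_\alpha^{<i}=r_{\alpha',i}/P_{\alpha'}^{<i}$ whenever
$\alpha_i=0$ and $e_l(\alpha)=e_l(\alpha')$ for all $l\ge i$ in $W$.
\end{itemize}
Then there is a function $G(v_W)$ such that $\av_i(P_\alpha G)=r_{\alpha,i}$ for
all these $\alpha$ and $i$.
\end{lemma}

Lemmas~\ref{lem:separating} and~\ref{lem:extend} are proved in
Appendix~\ref{apx:proofs}.

\medskip\noindent\textbf{Step 3: consistent families.}
Consider families $g=(g_K)$ indexed by the classes of contexts for $V_j$. Here
$g_K$ is a function of $v_W$, with $W$ the support of $K$, that does not involve
the labels $\xi_{im}$ with $m>j$. Let $\mathcal S$ be the vector space of such
families that satisfy
\begin{equation}\label{eq:consistent}
\av_i\bigl(P_\alpha\,g_{[\alpha]}\bigr)=P_{\alpha^i}\,g_{[\alpha^i]}
\quad\text{for all patterns $\alpha$ and all $i$ with }\alpha_i=0 .
\end{equation}
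Fix $W_0\subseteq[j-1]$. For each class $K$ with support $W_0$, let $\psi_K$ be
a function of $(\xi_{ij})_{i\in W_0}$ that averages to zero over each of these
coordinates. We claim that some $g\in\mathcal S$ has $g_K=\psi_K$ for all these
classes.

Set $g_K=0$ on the proper subsets of $W_0$. No weight involves a label
$\xi_{ij}$, so \eqref{eq:consistent} holds for patterns supported in $W_0$, both
sides being zero. Now treat the remaining supports in order of size. For a class
$K$, apply Lemma~\ref{lem:extend} with
\[
\mathcal A=\{\alpha:[\alpha]=K\},\qquad
r_{\alpha,i}=P_{\alpha^i}\,g_{[\alpha^i]} .
\]
Condition (E1) follows from \eqref{eq:consistent} on smaller supports. Under the
premise of (E2), the two contexts have the same letters from position $i$ on,
and equivalent prefixes at each recorded position $l\ge i$. Rule (M) then gives
$[\alpha^i]=[(\alpha')^i]$. Also, by \eqref{eq:average} and \eqref{eq:factors},
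\[
P_{\alpha^i}/P_\alpha^{<i}=\av_i\prod_{l\ge i}\varphi_{e_l(\alpha)},
\]
which is the same for $\alpha$ and $\alpha'$. So (E2) holds, and we take
$g_K=G$. Finally, average every $g_K$ over the labels $\xi_{im}$ with $m>j$.
This preserves \eqref{eq:consistent}, because no weight involves them. The claim
follows.

\medskip\noindent\textbf{Step 4: the next kernel.}
Let $g\in\mathcal S$. By \eqref{eq:basis} and positivity, there is a unique
function $\gamma$ such that $P_\alpha[\gamma]=P_\alpha g_{[\alpha]}$ for all
patterns with full support $[j-1]$, and it is linear in $g$. By
\eqref{eq:average} and \eqref{eq:consistent}, the same identity then holds for
all patterns.

Let $\mathcal T$ be the vector space of tuples $(g^a)_{a\in\Z_M}$ of elements of
$\mathcal S$ with $\sum_ag^a=0$. For such a tuple, with corresponding functions
$\gamma^a$, define
\[
q_j(y\mid u_{<j},v_{<j})=(1+\gamma^a)/|\Omega|,
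\qquad\text{where $a$ is the core of $y$}.
\]
This sums to one over $y$, and it is positive when the tuple is near zero. It
satisfies (H1) with $f_K(v,a)=1+g^a_K(v)$.

Property (H2) consists of finitely many conditions. Each says that a linear map,
whose matrix depends affinely on the tuple, is injective. Each condition is met
somewhere in $\mathcal T$. Indeed, take the family $(f_K)$ of
Lemma~\ref{lem:separating} for the support in question, use Step~3 with
$\psi_K=f_K(\cdot,a)-1$ to obtain $g^a$ for $a\ne0$, and put
$g^0=-\sum_{a\neq0}g^a$. Hence each condition holds outside the zero set of a
nonzero polynomial on $\mathcal T$. Choose a tuple near zero that avoids all
these zero sets. This completes the induction.

\medskip\noindent\textbf{Step 5: verification.}
Natural labels of intervened variables carry no information. So (H1) gives
$p(\cdot\mid\kappa)=f_K/|\Omega|$ for every $\kappa\in K$, provided that $u_i$
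has core $a_i+1$ wherever $\kappa_i=\lb$. Distinct classes with the same support
have distinct functions $f_K$, which proves (ii). The same formula proves (i)
for exchange statements.

Now consider an ignorability statement \eqref{eq:ign} whose equations belong to
$\sim$. Fix $v$, and let $\alpha$ range over the patterns of its admissible
words. These are determined by their letters $\alpha_A$ and $\alpha_{B\cap C}$,
which vary freely over $\{\ld,0,\dots,M-2\}$. In the factorization
\eqref{eq:factors} of $P_\alpha$, the factors at $D$ involve neither set of
letters. By the equations, the factors at $A$ involve only $\alpha_A$, and those
at $B$ only $\alpha_{B\cap C}$. The factors at $A$ do not involve
$v_{B\setminus C}$. Expanding point masses in the basis \eqref{eq:basis}, on
each side separately, we find that under the intervention $v_C$,
\[
\Pr\{\text{$V_A$ has cores $x$},\ \text{$V_{B\cap C}$ has cores $x'$},\
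V_{B\setminus C}=v_{B\setminus C},\ V_D=v_D\}
=h(x)\,h'(x',v_{B\setminus C}),
\]
where $h$ and $h'$ may also depend on $v_{C\cup D}$. The natural labels of the
variables in $C$ are uniform and independent of everything else, so
\eqref{eq:ign} holds. \qed

\subsection{Confounding judgments and the district criterion}\label{sec:district}

In this subsection there is one population. For disjoint $A,B,C$, put
$W=A\cup B\cup C$ and define the \emph{judgment}
\[
\langle A,B\mid C\rangle:\qquad V_A(v_W)\indep V_B(v_W)\quad\text{for all }v_W .
\]
This is an ignorability statement, symmetric in $A$ and $B$. It is the
probabilistic counterpart of the graphical statement that no confounding arc
\citep{gz23} joins $A$ to $B$ through variables outside $W$. Consider the
following axioms, in which all sets are disjoint.
\begin{enumerate}[({A}1)]
\item Triviality and symmetry: $\langle A,\emptyset\mid C\rangle$, and
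$\langle A,B\mid C\rangle\Rightarrow\langle B,A\mid C\rangle$.
\item Weak union:
$\langle A,B\cup D\mid C\rangle\Rightarrow\langle A,B\mid C\cup D\rangle$.
\item Mixing: $\langle A,B\mid C\cup D\rangle$ and
$\langle A\cup B,D\mid C\rangle$ together give $\langle A,B\cup D\mid C\rangle$.
\item Late decomposition:
$\langle A,B\cup\{i\}\mid C\rangle\Rightarrow\langle A,B\mid C\rangle$ if $i$ is
later than all of $A$.
\item Irrelevance of the future:
$\langle A,B\mid C\rangle\Leftrightarrow\langle A,B\mid C\cup\{i\}\rangle$ if
$i$ is later than all of $A\cup B$.
\end{enumerate}

\begin{theorem}\label{thm:district}
Let $\cL$ be a list of judgments, and let $\cJ$ be its closure under
(A1)--(A5).
\begin{enumerate}
\item $\cL$ implies a judgment if and only if that judgment belongs to $\cJ$.
\item Suppose the variables in $S$ precede $X$, and $X$ precedes $Y$. Then $\cL$
implies that $X\indep Y(x)\mid S$ for all $x$ if and only if $S$ can be
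partitioned into $S_X$ and $S_Y$, possibly empty, so that
$\langle S_X\cup\{X\},\,S_Y\cup\{Y\}\mid\emptyset\rangle\in\cJ$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apx:district}. In a graph, the analogous partition
exists exactly when $X$ and $Y$ lie in different districts of the marginal graph
on $S\cup\{X,Y\}$, which is the criterion of \citet{gz23}.

\begin{remark}
The theorem shows what the underlying graph contributes to the procedure of
\citet{gz23}. In a graph, a blocked confounding arc stays blocked when more
variables are included, and judgments about pairs combine into judgments about
sets. Neither inference follows from (A1)--(A5). If every judgment in $\cL$ has
$|A|=|B|=1$, then so does every nontrivial judgment in $\cJ$. Without a graph,
therefore, pairwise judgments guarantee no nonempty adjustment set.
\end{remark}

\section{Identification}\label{sec:id}

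For a population and sets $C,O\subseteq[n]$, consider the laws of $V_O(v_C)$ for
all $v_C$. Let $\lambda$ be the word with $\ls$ on $O\setminus C$, $\ld$ on
$C\setminus O$, $\lb$ on $O\cap C$ and $\lo$ elsewhere. We call the prefixes
$\lambda_{<j}$, $j\in O$, the \emph{contexts of} these laws. By
\eqref{eq:chain} and positivity, the laws and the conditional distributions of
their contexts determine each other.

A \emph{study} supplies such laws with $C\cap O=\emptyset$. It is observational
if $C=\emptyset$, and variables outside $C\cup O$ go unmeasured. A \emph{target}
is any such family of laws. For a target we allow $C$ and $O$ to overlap, which
covers effects of treatment on the treated. A target is \emph{identified} from
$\cL$ and a collection of studies if any two positive models that have the same
state spaces, satisfy $\cL$ and agree on the studies also agree on the target.

Algorithm~\ref{alg:id} maintains a set $\cK$ of contexts whose conditional
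distributions have been expressed in terms of the studies.

\begin{algorithm}[ht]
\caption{Identification from an assumption list}\label{alg:id}
\begin{algorithmic}[1]
\Procedure{Identify}{$\cL$, studies, target}
\State compute $\sim_\cL$
\State $\cK\gets$ the contexts of the studies
\Repeat
\State add $\kappa'$ to $\cK$ if $\kappa'\sim_\cL\kappa$ for some $\kappa\in\cK$
\State add $\kappa^i$ to $\cK$ if $\kappa\in\cK$, $\kappa_i=\ls$, and
$\kappa_{<l}\in\cK$ for every recorded $l\ge i$
\Until{$\cK$ no longer changes}
\State \Return whether $\cK$ contains all the contexts of the target
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Complete identification]\label{thm:id}
For every assumption list, collection of studies and target,
Algorithm~\ref{alg:id} returns true if and only if the target is identified.
When it returns true, its steps give an identifying formula. Its running time is
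polynomial in $4^n$ and the size of the input.
\end{theorem}

\begin{proof}
A context added in line 5 has the same conditional distribution as one already
in $\cK$. A context added in line 6 is given by \eqref{eq:total} in terms of
contexts already in $\cK$. This proves soundness and yields the formula. The
running time follows from the number of contexts.

For completeness, make two copies of every population, and hence of every
context. Write $(c,\kappa)$ for copy $c\in\{1,2\}$ of $\kappa$. With $\cK$ the
final set, define
\[
(c,\kappa)\sim(c',\kappa')\quad\Longleftrightarrow\quad
\kappa\sim_\cL\kappa',\ \text{ and }\ c=c'\text{ or }\kappa\in\cK .
\]
By line 5, $\cK$ is a union of classes of $\sim_\cL$, so this is an equivalence
relation. It obeys (M) within each copy. Suppose the premises of (M) hold across
the copies. Then $\kappa^i\sim_\cL(\kappa')^i$, and $\kappa$ and the relevant
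prefixes lie in $\cK$, so $\kappa^i\in\cK$ by line 6. Thus $\sim$ is closed.

Apply Theorem~\ref{thm:realize}, and view the two copies as two models on the
same state spaces. Both satisfy $\cL$. They agree on the studies, because the
contexts of a study lie in $\cK$ and do not contain the letter $\lb$. They
disagree on every context outside $\cK$, and hence on every target that has such
a context.
\end{proof}

\section{Example}\label{sec:example}

Take four variables in the order $L,Z,X,Y$, one observational study that records
all of them, and the assumptions
\[
\text{(a) } Z\indep\{X(z),Y(z)\}\mid L,\qquad
\text{(b) } X(z)\indep Y(z,x),\qquad
\text{(c) } Z\indep Y(z,x).
\]
Let $\lw$ stand for any of $\ld,\ls,\lb$. For $X$, the contexts $\ls\lw$ form one
class of $\sim_\cL$. For $Y$, the classes with more than one member are
\[
\{\ls\lw\ls\},\qquad\{\ls\lw\lo\},\qquad\{\lo\ld\lw\}\cup\{\lo\lw\ld\}.
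\]
None of $\ls\ls\ld$, $\ls\lo\ld$, $\lo\ls\ld$ and $\lo\lo\ld$ is equivalent to
its observational counterpart. By Theorem~\ref{thm:complete}, there is a model
of (a)--(c) in which $X\indep Y(x)\mid S$ fails for every $S\subseteq\{L,Z\}$.
Nevertheless, the algorithm identifies the law of $Y(x)$.
\begin{enumerate}
\item The study gives $\ls\ls$ for $X$ and $\ls\ls\ls$ for $Y$. By (a), we add
$\ls\ld$ and $\ls\ld\ls$.
\item Summing out $L$, we add $\lo\ld\ls$ for $Y$ and $\lo$ for $Z$.
\item By (b) and (c), we add $\lo\ld\ld$ and $\lo\ls\ld$.
\item Summing out $Z$, we add $\lo\lo\ld$.
\end{enumerate}
These steps give
\[
\Pr\{Y(x)=y\}=\sum_zp(z)\,
\frac{\sum_\ell p(x,y\mid\ell,z)\,p(\ell)}{\sum_\ell p(x\mid\ell,z)\,p(\ell)} .
\]
The ratio is the ``napkin'' formula \citep{pm18}, but here it may depend on $z$.

The algorithm never reaches $\lo\lo\lb$, so the law of $Y(x)$ given $X$ is not
identified. If (c) is dropped, it no longer reaches $\lo\lo\ld$, and the law of
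$Y(x)$ is not identified by any method. Note also that if (b) and (c) were
separations in a single-world intervention graph, they would combine into
$\{Z,X(z)\}\indep Y(z,x)$, and $\{Z\}$ would be a sufficient adjustment set.
Encoding this list in such a graph would therefore add an assumption that the
list does not imply.

\section{Discussion}\label{sec:discuss}

We have shown that substitution and marginalization exhaust the inferences among
ignorability statements, and that they identify every target that such
statements can identify. An investigator can thus check mechanically whether an
assumption is redundant and whether a planned set of studies suffices. When the
answer is no, there is a positive counterexample.

We close with the limits of these results. First, completeness refers to state
spaces of unspecified size, and our counterexamples use large ones. More can be
inferred when a variable is known to have few levels. For a binary treatment,
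for instance, the observational law and the law of $Y(x)$ determine the law of
$Y(x)$ given $X$. Second, the time order must be known. Third, exclusion
restrictions and ordinary conditional independences are not among the permitted
assumptions. Our construction uses the freedom of each variable to depend on all
earlier ones, so it does not extend to them as it stands. Finally, the
algorithms take exponential time in the number of variables. We do not know
whether this can be avoided, even for the judgments of
Section~\ref{sec:district}.

\appendix

\section{Proofs}\label{apx:proofs}

\subsection{Proof of Lemma~\ref{lem:separating}}

We start with a uniqueness property.
\begin{itemize}
\item[(U)] Let $W\neq\emptyset$, and let $\phi$ be a sum of functions on
$\Z_R^W$, each of which ignores a coordinate. If $\phi(\xi)=0$ whenever
$\sum_i\xi_i$ lies in some fixed interval of $n$ consecutive residues, then
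$\phi=0$.
\end{itemize}
Indeed, the mixed difference $\sum_{T\subseteq W}(-1)^{|T|}\phi(\xi-1_T)$
vanishes. It expresses $\phi(\xi)$ through points whose coordinate sums are
smaller by $1,\dots,|W|$. So the interval can be extended by one residue at a
time.

Next we choose a finite list of real $N\times M$ matrices, with columns indexed
by $\Z_M$ and with every row averaging to $1$, such that:
\begin{enumerate}[(a)]
\item every matrix has rank $N$, and the list averages to the all-ones matrix
$J$;
\item for each $a$, the matrices whose column $a$ is zero, when restricted to
the columns $a+1,\dots,a+M-2$, affinely span $\mathbb R^{N\times(M-2)}$;
\item for each $a$ and each row $K$, some matrix has columns $a$ and $a+1$ both
equal to the $K$th unit vector.
\end{enumerate}
To obtain the list, note that the column constraints in (b) or (c), together
with the row averages, define an affine space of matrices $Q$. In both $Q$ and
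$2J-Q$, at least $N$ columns are unconstrained apart from their row sums. These
sums belong to $\{M,M-2,M-4\}$ and so are nonzero. Hence each of $Q$ and $2J-Q$
can be made to contain a nonsingular diagonal block, and both have rank $N$ on a
dense subset of the affine space. In case (b), restriction to the stated columns
maps the affine space onto $\mathbb R^{N\times(M-2)}$, since column $a-1$ can
absorb the row sums. Choose finitely many $Q$ from these dense subsets so that
(b) and (c) hold, and list each together with $2J-Q$.

Let $R$ be $n$ times the length of the list. Split $\Z_R$ into intervals of $n$
consecutive residues, one for each matrix. If $W=\emptyset$, the rows of any
listed matrix form the required family. Otherwise put $f_K(\xi,a)=Q(K,a)$, where
$Q$ is the matrix whose interval contains $\sum_i\xi_i$. The averages are as
required, by the row averages and (a).

Suppose \eqref{eq:separating} holds. Fix $a$ and a listed $Q$ whose column $a$
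is zero. The function
\[
\xi\mapsto\Psi(\xi,a)+\sum_K\sum_{\delta=1}^{M-2}Q(K,a+\delta)\,\Psi_{K,\delta}(\xi,a)
\]
vanishes on the interval of $Q$, so it vanishes everywhere by (U). By (b), it
follows that $\Psi=0$ and $\Psi_{K,\delta}=0$ for $\delta\ge1$.

We are left with $\sum_Kf_K\Psi_{K,0}=0$. On the interval of the matrix in (c),
this gives $\Psi_{K,0}(\xi,a)=\Psi_{K,0}(\xi,a+1)=0$. Since $\Psi_{K,0}\in L_1$,
property (U) applies to the difference
$\Psi_{K,0}(\cdot,a+1)-\Psi_{K,0}(\cdot,a)$, which is therefore zero. So no
$\Psi_{K,0}$ depends on $a$. For each $\xi$, the rows $f_K(\xi,\cdot)$ are
linearly independent, and hence every $\Psi_{K,0}$ is zero. Finally, a subfamily
of a separating family is separating, which covers index sets of size less than
$N$. \qed

\subsection{Proof of Lemma~\ref{lem:extend}}

We prove a truncated statement, for all sets $\mathcal A$, by induction on
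$m=0,\dots,j-1$. In it, $P_\alpha$ is replaced by $P_\alpha^{<m+1}$, and the
positions $i,k,l$ in the hypotheses and conclusion are restricted to be at most
$m$. The functions $r_{\alpha,i}$ and $G$ may still depend on the later
coordinates of $v_W$. The case $m=0$ is empty, and the case $m=j-1$ is the
lemma. If $m\notin W$, the statements for $m-1$ and $m$ coincide. So let
$m\in W$.

Partition $\mathcal A$ into parts $\mathcal A_e$ according to the index
$e=e_m(\alpha)$. Within each part, the hypotheses for $m-1$ hold. So there is a
function $H_e$ with
\begin{equation}\label{eq:part}
\av_i\bigl(P_\alpha^{<m}H_e\bigr)=r_{\alpha,i}
\end{equation}
for all $\alpha\in\mathcal A_e$ and all $i<m$ with $\alpha_i=0$.

Suppose $e$ has shift $0$. By (E2), $\rho_e=r_{\alpha,m}/P_\alpha^{<m}$ is the
same for all $\alpha\in\mathcal A_e$, and it does not involve $v_m$. Replace
$H_e$ by $H_e-\av_mH_e+\rho_e$. Then \eqref{eq:part} holds for $i=m$. For $i<m$,
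its left side becomes
\[
r_{\alpha,i}-\av_mr_{\alpha,i}+\av_ir_{\alpha,m},
\]
which equals $r_{\alpha,i}$ by (E1). Thus \eqref{eq:part} now holds in every
part, for all $i\le m$ with $\alpha_i=0$.

It remains to merge the functions $H_e$ into one. Fix all coordinates except
$a_m$ and the labels $\xi_{im}$, $i\in W\cap[m-1]$. Let $L_e$ be $L_1$ if $e$ has
shift $0$, and $L_0$ otherwise. Let $\Pi_e$ be the orthogonal projection onto
$L_e$ under the uniform measure. By (H2), the map
\[
(\Psi_e)_e\mapsto\sum_e\varphi_e\Psi_e
\]
is injective on $\bigoplus_eL_e$. Its adjoint $G\mapsto(\Pi_e(\varphi_eG))_e$ is
therefore surjective. So we can choose $G$ such that $\varphi_eG-H_e$ is
orthogonal to $L_e$ for every $e$. Do this for each value of the fixed
coordinates.

Now $\varphi_eG-H_e$ averages to zero over each label $\xi_{im}$ with
$i\in W\cap[m-1]$. If $e$ has shift $0$, it also averages to zero over $a_m$.
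The product $P_\alpha^{<m}$ involves none of these coordinates. Hence, for
$\alpha\in\mathcal A_e$ and $i\le m$ with $\alpha_i=0$,
\[
\av_i\bigl(P_\alpha^{<m+1}G\bigr)
=\av_i\bigl(P_\alpha^{<m}\varphi_eG\bigr)
=\av_i\bigl(P_\alpha^{<m}H_e\bigr)=r_{\alpha,i}.
\]
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:district}}\label{apx:district}

\textbf{Soundness.}
Axioms (A1)--(A3) are elementary properties of independence within the single
vector $V(v_W)$. Axiom (A5) holds because an intervention does not affect
earlier variables. For (A4), write
\[
\Pr\{V_A(v_W)=x,\ V_i(v_W)=v_i,\ V_B(v_W)=x'\}
=\Pr\{V_A(v_W)=x\}\Pr\{V_i(v_W)=v_i,\ V_B(v_W)=x'\}
\]
and sum over $v_i$, which the first factor does not involve. For the ``if'' part
of statement 2, every nontrivial equation of $X\indep Y(x)\mid S$ is an equation
of the given judgment, so Lemma~\ref{lem:translate} applies.

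\medskip\noindent\textbf{Components.}
For disjoint $A,B\subseteq W$, write $A\perp_WB$ if
$\langle A,B\mid W\setminus(A\cup B)\rangle\in\cJ$. Call $T\subseteq W$
\emph{connected} if it has no partition into nonempty $A,B$ with $A\perp_WB$. By
(A2), if $A\perp_WB$, then each connected subset of $A\cup B$ lies in $A$ or in
$B$. So the union of two intersecting connected sets is connected, and the
maximal connected subsets of $T$, its \emph{components}, partition $T$. By (A5),
they are unaffected by elements of $W$ later than all of $T$.

If $A$ is a union of components of $T$ and $B=T\setminus A$, then $A\perp_WB$.
We prove this by induction on $|T|$, dropping the subscript $W$. It is trivial
if $T$ is connected. Otherwise split $T$ into nonempty sets $T_1\perp T_2$, and
put $A_k=A\cap T_k$ and $B_k=B\cap T_k$. By induction, $A_k\perp B_k$. Axioms
(A1)--(A3) give $A_1\perp B\cup A_2$ and $A_2\perp B$. One more application of
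(A3) gives $B\perp A$.

\medskip\noindent\textbf{A closed relation.}
Let $\kappa$ be a context for $V_j$. Let $W$ be its support together with $j$,
and let $T$ be its set of recorded positions together with $j$. Let $c(\kappa)$
be the component of $T$ under $\perp_W$ that contains $j$. For contexts of the
same variable with the same support, write $\kappa\approx\kappa'$ if
$c(\kappa)=c(\kappa')$ and the two words agree on $c(\kappa)\setminus\{j\}$.
This is an equivalence relation.

It contains the equations of every judgment in $\cJ$. Indeed, for a prefix of an
admissible word, (A2) and (A5) show that $c(\kappa)$ is determined by the
recorded positions on the side containing $j$, and lies within that side.

To check (M), suppose its premises hold for $\kappa\approx\kappa'$ at position
$i$. Let $U$ be the union of the sets $c(\kappa_{<l})$ over $l\in T$ with
$l\ge i$, where $\kappa_{<j}=\kappa$. The premises show that $\kappa'$ gives the
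same set $U$ and has the same letters on it. Each $c(\kappa_{<l})$ is connected,
and a component of $T$ with largest element $l$ equals $c(\kappa_{<l})$. So $U$
is the union of the components of $T$ that meet $\{i,\dots,j\}$. Thus
$T\setminus U\perp_WU$, and all of $T\setminus U$ precedes $i$. By (A4),
\[
T\setminus U\ \perp_{W\setminus\{i\}}\ U\setminus\{i\}.
\]
Hence $c(\kappa^i)$ is the component containing $j$ of $U\setminus\{i\}$ under
$\perp_{W\setminus\{i\}}$. The same is true for $\kappa'$, so
$\kappa^i\approx(\kappa')^i$. Therefore $\approx$ is closed and contains
$\sim_\cL$.

\medskip\noindent\textbf{Completeness.}
Suppose $\cL$ implies $\langle A,B\mid C\rangle$. By
Theorem~\ref{thm:complete}, its equations belong to $\approx$. For $j\in B$,
compare the context that has $\lb$ at all earlier positions of $A\cup B$ with
the one that has $\ld$ on $A$ instead. Their equivalence shows that the
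component of $(A\cup B)\cap[j]$ containing $j$ lies in $B$. The same argument
applies with $A$ and $B$ exchanged. Every component of $A\cup B$ arises in this
way, with $j$ its largest element. So $A$ is a union of components, and
$\langle A,B\mid C\rangle\in\cJ$.

Finally, suppose $\cL$ implies $X\indep Y(x)\mid S$. Consider the two contexts
for $Y$ with support $S\cup\{X\}$ that have $\ls$ on $S$, and $\ls$ or $\ld$ at
$X$. They are equivalent under $\approx$. So $X$ does not belong to the
component of $S\cup\{X,Y\}$ that contains $Y$. Taking $S_Y\cup\{Y\}$ to be that
component gives the required partition. \qed

\end{document}
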